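# Bayes-Optimal Positive Definite Estimation of Large Random Sparse Covariance Matrices under Curvature and Uniqueness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive definite $\ell_1$-penalized covariance estimator of Xue, Ma and Zou alternates between shrinking entries and correcting eigenvalues. We ask how well any estimator can do when both kinds of information matter. The data are Gaussian and $n/p$ tends to a positive constant. The true correlations are drawn independently from a bounded centered law on the scale $p^{-1/2}$, and a fixed fraction of them may be zero. Under a curvature condition and a uniqueness condition for a fixed-point equation, we find the exact limits of the Bayes Frobenius risk, the mutual information, and the best true positive rate at each false positive rate. A new alternating algorithm attains the risk and the selection rates to any fixed accuracy in $O(p^3)$ operations. With fixed tuning, thresholding and eigenvalue shrinkage are strictly suboptimal, and so is the $\ell_1$-penalized estimator for symmetric entry laws. We verify the two conditions in explicit ranges, which include sparse models with $p\ge n$ and, when $n/p$ is large, nearly singular models.

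**Keywords:** Alternating algorithms; Bayes risk; Free probability; Large covariance matrices; Positive definite estimation; Support recovery.

## 1 Introduction

Two families of methods improve on the sample covariance matrix $S$ in high dimensions. Thresholding acts on its entries (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009) and is minimax rate optimal over sparse classes (Cai and Zhou, 2012). Nonlinear shrinkage acts on its eigenvalues (Ledoit and Péché, 2011). Xue, Ma and Zou (2012) used both kinds of operation in the estimator
$$\hat\Sigma^+=\arg\min_{\Sigma\succeq\epsilon I}\ \tfrac12\|\Sigma-S\|_F^2+\lambda\sum_{i\ne j}|\sigma_{ij}|,\tag{1}$$
which they computed by alternating soft thresholding with eigenvalue clipping.

They remarked that soft thresholding may be inadmissible, and in their simulations (1) had a slightly smaller loss and a slightly larger true positive rate. Those simulations have $n=50$, $100\le p\le500$, and false positive rates between about 6% and 30%. The threshold is then comparable to the noise in one entry. Rates of convergence cannot tell how much is gained in such a regime, or how much more could be gained.

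We study this question in the covariance analogue of the standard Bayesian model for sparse regression. Let $\pi$ be a law on $[-b,b]$ with mean 0 and variance 1. Sparsity corresponds to a large atom at zero. Fix $0<\rho<1/2$ and $0<\epsilon<1-2\rho$. Draw $\xi_{ij}=\xi_{ji}$ independently from $\pi$ for $i<j$, and put
$$\Sigma^0=I+\rho A,\qquad A_{ij}=\xi_{ij}/\sqrt p\quad(i\neq j),\qquad A_{ii}=0.\tag{2}$$
We condition on $\Sigma^0\succeq\epsilon I$, an event whose probability tends to one. The spectrum of $\Sigma^0$ fills $[1-2\rho,1+2\rho]$, so it approaches singularity as $\rho\uparrow1/2$. Entrywise priors restricted to the positive definite cone are common in practice; see Wang (2015). We observe a $p\times n$ matrix $X$ with independent $N(0,\Sigma^0)$ columns, set $S=XX^{T}/n$, and let $n/p\to\delta\in(0,\infty)$.

One entry of $S$ reveals $\xi_{ij}$ in Gaussian noise of precision $\rho^2\delta$. Our main result holds under conditions (C) and (U) of Section 4. It says that, for inference about $\xi_{ij}$, the *whole data set* is equivalent to one Gaussian observation with a larger precision $r_*$. This number solves
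$$m(r)=V(u)=\frac1{1+u+r}.\tag{3}$$
Here $m$ is the error in a scalar problem that depends only on $\pi$, and $V$ is the error in a matrix problem that does not depend on $\pi$. The Bayes risk per variable tends to $\rho^2m(r_*)$. The lower bound applies to all estimators, whatever their cost, and an alternating algorithm attains it.

Exact Bayes risks are known for low-rank matrix models (Deshpande and Montanari, 2014; Lelarge and Miolane, 2019) and have been derived for denoising under rotation-invariant priors (Maillard et al., 2022; Semerjian, 2024). Problems of extensive rank without rotation invariance have mainly been studied by nonrigorous methods (Barbier et al., 2025). Xin and Zhao (2023) take an empirical Bayes approach to covariance estimation, aimed at the best separable rule. We know of no earlier exact Bayes risk for a covariance model with order $p^2$ parameters and a prior that is not rotation invariant.

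We borrow several ideas. Equation (3) and the corrections in our algorithm have the form used in expectation consistent inference and vector approximate message passing (Opper and Winther, 2005; Rangan, Schniter and Fletcher, 2019). For linear regression with a rotation-invariant design, the analogous formula was predicted by Tulino et al. (2013) and proved under a high-temperature condition by Li et al. (2024). Those analyses rely on a random design, which our model does not have. Proving optimality by integrating the error of an algorithm follows Deshpande and Montanari (2014).

Entrywise nonlinearities were shown to produce semicircular components by Cheng and Singer (2013) and Fan and Montanari (2019). Feige and Grinberg (2025) conjectured related behavior for functions of a Wigner matrix. Our Lemma 2 is a version of known facts about graph matrices: their norm bounds (Ahn, Medarametla and Potechin, 2016), Gaussian limits of graph polynomials (see Jones and Pesenti, 2024), and the freeness found by de la Cerda et al. (2026) and Potechin and Xu (2026). Lemma 4 adapts the diffusion method for convex matrix models (Guionnet and Shlyakhtenko, 2009; Jekel, 2022). Local concavity of the covariance likelihood was studied by Zwiernik, Uhler and Richards (2017). We prove the forms that we need.

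## 2 Alternating Algorithm

The algorithm alternates between two simpler estimation problems.

**The scalar problem.** Let $T_r=\xi+Z/\sqrt r$, where $\xi\sim\pi$ and $Z\sim N(0,1)$ are independent. Define
$$f_r(y)=E(\xi\mid T_r=y),\qquad m(r)=E\operatorname{Var}(\xi\mid T_r),\qquad i(r)=\tfrac12\int_0^rm(x)\,dx,$$
with $m(0)=1$.

**The matrix problem.** Suppose that $A$ were Gaussian and that we had a preliminary estimate $Q$ with error variance $1/(1+u)$. The limit of this problem is described by free probability (Nica and Speicher, 2006). Write $\tau$ for the normalized trace and $\|x\|_2^2=\tau(x^*x)$. Let $(a,q)$ be a centered semicircular pair with
$$\tau(a^2)=1,\qquad\tau(aq)=\tau(q^2)=u/(1+u).\tag{4}$$
Let $w$ be free from $(a,q)$ and have the Marchenko–Pastur law with mean 1 and variance $1/\delta$. Put $\sigma=1+\rho a$ and $s=\sigma^{1/2}w\sigma^{1/2}$. For $D\ge1$ define
$$V_D(u)=\min_{\deg P\le D}\|a-P(s,q)\|_2^2,\qquad V(u)=\lim_{D\to\infty}V_D(u),\tag{5}$$
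where $P$ ranges over real symmetric polynomials in two noncommuting variables. Let $P_{D,u}$ be a minimizer. This is a finite least squares problem. By the moment–cumulant formula, its coefficients are polynomials in $\rho$, $1/\delta$ and $u/(1+u)$. We write $V(u,\rho)$ when the dependence on $\rho$ matters.

Let $[B]_c^d$ denote the symmetric matrix $B$ with its eigenvalues clipped to $[c,d]$.

> **Algorithm 1.** Input: $S$, $\pi$, $\rho$, $\delta$, a degree $D$ and an iteration count $K$. Set $T^0=(S-I)/\rho$ and $r_0=\rho^2\delta$. For $k=0,\dots,K$:
>
> *Entry step.* Let $\hat A^k$ have zero diagonal and $\hat A^k_{ij}=f_{r_k}(\sqrt p\,T^k_{ij})/\sqrt p$ for $i\ne j$. With $m_k=m(r_k)$, set
> $$u_k=\frac1{m_k}-1-r_k,\qquad Q^k=\left[\frac{\hat A^k-r_km_kT^k}{1-r_km_k}\right]_{-2}^{2}.$$
> *Matrix step.* Set
> $$r_{k+1}=\frac1{V_D(u_k)}-1-u_k,\qquad T^{k+1}=Q^k+\frac{P_{D,u_k}(S,Q^k)-Q^k}{r_{k+1}V_D(u_k)}.$$
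>
> Output: $T^K$ and $\hat\Sigma=[I+\rho\hat A^K]_{1-2\rho}^{1+2\rho}$.

The estimate $\hat\Sigma$ is positive definite, and the cost is $O(p^3)$ for fixed $D$ and $K$. In general $\hat\Sigma$ is not sparse. The support is selected by thresholding a function of the entries of $T^K$.

## 3 Examples

We first illustrate the results of Section 4. Put
$$\kappa=\tau(\sigma^{-1})=\frac2{1+\sqrt{1-4\rho^2}},\qquad r_-=\rho^2\delta,\qquad r_+=\kappa^2\rho^2\delta.$$
Take $\xi=\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each, and $\xi=0$ otherwise, where $0<\varepsilon<1$.

**Model 1: more variables than observations.** Let $\delta\le1$, $\rho\le1/4$ and $\varepsilon\ge1/64$. Theorem 3 verifies both conditions. At false positive rate $\alpha$, the largest limiting true positive rate of any procedure is
$$P\big(|Z+\sqrt{r_*/\varepsilon}\,|>z_{\alpha/2}\big),$$
where $z_{\alpha/2}$ is the upper normal quantile. Thresholding $|T^K_{ij}|$ approaches this rate. Thresholding $|S_{ij}|$ gives the same expression with $r_-<r_*$ in place of $r_*$.

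**Model 2: a nearly singular matrix.** Fix any $\varepsilon$ and any $\rho<1/2$. Both conditions hold for all large $\delta$, and $r_*/r_-\to\kappa^2$ as $\delta\to\infty$. Since $\kappa^2\to4$ as $\rho\uparrow1/2$, the best entrywise rule can need almost four times as many observations as Algorithm 1 to reach the same risk.

## 4 Theoretical properties

### 4.1 Analysis of the algorithm

The curvature condition is
$$\eta:=\frac{\rho^2\delta}{(1-2\rho)^2}\left(1-\frac{2(1-\delta^{-1/2})_+^2}{1+2\rho}\right)_+<1.\tag{C}$$
The number $\eta$ is nondecreasing in $\rho$. Maximizing over $\delta$ gives $\eta\le2\rho^2/(1-2\rho)^3$, so (C) holds for every $\delta$ when $\rho<1/4$. For any $\rho<1/2$ it holds when $\delta$ is small or large enough.

**Lemma 1.** Let $R(u,\rho)=1/V(u,\rho)-1-u$.

(a) We have $r_-\le R\le r_+$ and $R(0,\rho)>r_-$. For $\rho\le\rho_0<1/2$,
$$r_+-R(u,\rho)\le C(\rho_0)\,r_-(1+r_-)/(1+u).\tag{6}$$

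(b) Under (C), $R$ is continuous on $[0,\infty)\times[0,\rho]$ and nondecreasing in each argument. For $u_1<u_2$,
$$R(u_2,\rho)-R(u_1,\rho)\le\int_{u_1}^{u_2}\frac{r_+-R(u,\rho)}{1+u-\eta}\,du.\tag{7}$$

**Theorem 1.** Consider model (2).

(i) For fixed $D$ and $K$, the pair $(\xi_{12},\sqrt p\,T^K_{12})$ converges in law to $(\xi,T_{r_K})$, and
$$\limsup_{p\to\infty}p^{-1}E\|\hat\Sigma-\Sigma^0\|_F^2\le\rho^2m(r_K).$$

(ii) Under (C), equation (3) has a smallest nonnegative solution $(u_*,r_*)$, and $\lim_{K\to\infty}\lim_{D\to\infty}r_K=r_*$.

### 4.2 Statistical optimality of the estimator

Let $\Gamma$ be the path in the $(t,\varrho)$ plane that runs straight from $(0,0)$ to $(0,\rho)$ and then to $(\infty,\rho)$. The uniqueness condition is the following.

**(U)** For every $(t,\varrho)\in\Gamma$, there is only one pair $u,r\ge0$ with
$$m(t+r)=V(u,\varrho)=1/(1+u+r).\tag{8}$$

For a rule that selects pairs $i<j$, the false positive rate is the expected number of selected zero entries divided by the expected number of zero entries. The true positive rate is defined in the same way from the nonzero entries. Limits for Algorithm 1 are taken in the order $p\to\infty$, $D\to\infty$, $K\to\infty$.

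**Theorem 2.** Consider model (2), and assume (C) and (U).

(i) With the infimum taken over all estimators,
$$\lim_{p\to\infty}\ \inf_{\tilde\Sigma}\ p^{-1}E\|\tilde\Sigma-\Sigma^0\|_F^2=\rho^2m(r_*).$$
Algorithm 1 attains this limit. So does a positive definite estimator that does not depend on $\pi$ or $\rho$.

(ii) The mutual information satisfies
$$\frac2{p^2}I(\Sigma^0;X)\to i(r_*)+J(u_*)-\tfrac12\log(1+u_*+r_*),$$
where $J(u)=\frac12\log(1+u)+\frac12\int_u^\infty\{(1+x)^{-1}-V(x)\}\,dx$.

(iii) For bounded measurable $\phi$, let $\phi_r(y)=E\{\phi(\xi)\mid T_r=y\}$. Then
$$E\big[E\{\phi(\xi_{12})\mid X\}-\phi_{r_K}(\sqrt p\,T^K_{12})\big]^2\to0.$$

(iv) Suppose that $\pi(\{0\})>0$ and $0<\alpha<1$. Among selection rules with limiting false positive rate at most $\alpha$, the largest limiting true positive rate is the power of the level-$\alpha$ Neyman–Pearson test of $\xi=0$ against $\xi\neq0$ based on $T_{r_*}$. Applying that test to the entries of $\sqrt p\,T^K$ attains it.

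The next result verifies the conditions without computing $V$.

**Theorem 3.** Conditions (C) and (U) hold in each of the following cases.

(i) $b^2(r_+-r_-)(1+r_+)<1-\eta$. This covers $\delta\le1$, $\rho\le1/4$, $b\le8$. It also covers every $\pi$ and $\rho$ when $\delta$ is small enough.

(ii) $\pi$ has finite support, $\rho$ is below a positive constant depending on $\pi$, and $\delta$ is arbitrary.

(iii) $\pi$ has finite support, $\rho<1/2$ is arbitrary, and $\delta$ is large enough. In this case $r_+-r_*\to0$ as $\delta\to\infty$.

**Corollary 1.** Under (C) and (U), each of the following estimators has $\liminf p^{-1}E\|\tilde\Sigma-\Sigma^0\|_F^2>\rho^2m(r_*)$:

(a) $\tilde\sigma_{ij}=n^{-1/2}\varphi(n^{1/2}S_{ij})$ for $i\ne j$, with $\varphi$ fixed and almost everywhere continuous;

(b) $\varphi(S)$, with a fixed Lipschitz function $\varphi$ applied to the eigenvalues;

(c) the estimator (1) with $\lambda=\theta n^{-1/2}$ and $\theta\ge0$ fixed, when $\pi$ is symmetric.

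## 5 Conclusions

In model (2), under (C) and (U), alternating an entrywise operation with a matrix operation is enough to reach the Bayes risk and the best selection curve. The two operations differ from soft thresholding and eigenvalue clipping, and the gain over entrywise rules can approach a factor of four in sample size.

These are Bayes results for Gaussian data and independent entries. They are not minimax results, and they do not cover banded or block designs. When (C) or (U) fails, we prove the risk bound of Theorem 1(i) but not its optimality. Whether multiple solutions of (8) signal a computational barrier remains open.

## Appendix: Technical Proofs

Write $\|B\|$ for the operator norm and $|||B|||^2=p^{-1}E\|B\|_F^2$. We use three standard facts.

**(F1)** Suppose that $\sqrt u\,x+z$ is observed with independent standard Gaussian noise $z$, possibly together with other data. Let $\mathcal C$ be the posterior covariance of $x$. Then $dI/du=\frac12E\operatorname{tr}\mathcal C$ and $\frac d{du}E\operatorname{tr}\mathcal C=-E\operatorname{tr}\mathcal C^2$ (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). In particular,
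$$m^2\le-m'\le b^2m.\tag{9}$$

**(F2)** A density $e^{-U}$ on a convex set, with $U$ $\mu$-strongly convex, has covariance at most $I/\mu$ (Brascamp and Lieb, 1976).

**(F3)** The spectra of bounded or Gaussian Wigner matrices and of Gaussian Wishart matrices lie in any fixed neighborhood of the convex hull of their limiting supports, except with exponentially small probability. Independent GOE and Wishart matrices are asymptotically free, and normalized traces of words in them converge in every $L^k$. See Anderson, Guionnet and Zeitouni (2010). Our GOE matrices have off-diagonal variance $1/p$.

Fix a smooth function $c$ with compactly supported derivative, such that $c(x)=x$ near $[-2,2]$ and $\rho\sup|c|<1$. We drop the conditioning in (2) and use $\Sigma=I+\rho c(A)$ instead. The two models agree conditionally on an event whose complement is exponentially unlikely under both. On that complement, the losses of the Bayes rules and the conditional mutual information are at most polynomial in $p$. So no limit changes. For the same reason we may clip Wishart matrices at a large constant.

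We also allow the side information $Y=\sqrt t\,A+G'$, where $G'$ is symmetric with zero diagonal and entries $g'_{ij}/\sqrt p$, and the $g'_{ij}$ are independent standard normal variables.

### Two lemmas on entrywise and spectral operations

Let $\omega_{ij}=\omega_{ji}=(\xi_{ij},g_{ij},g'_{ij})$, where the $g_{ij}$ are further independent standard normal variables. Fix an orthonormal basis of $L^2(\omega)$ made of products of orthonormal polynomials. It contains $1,\xi,g,g'$.

A *network* is a simple graph with a left and a right terminal, built from single edges by series and parallel composition. Each edge is labelled by a nonconstant basis function. Let $v(\alpha)$ be the number of inner vertices of a network $\alpha$, and let $\alpha^*$ be $\alpha$ with its terminals exchanged. Call $\alpha$ *composite* if an inner vertex separates its terminals, and *prime* otherwise. The following facts hold by induction.

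- Every vertex lies on a simple path between the terminals.
- Every network is uniquely a series composition of primes.
- Every network is uniquely a parallel composition of at most one edge and some composite networks. Each of these composite parts stays connected when the terminals are deleted.

For $i\ne j$ define
$$N_\alpha(i,j)=p^{-v(\alpha)/2}\sum_\iota\prod_{e}\phi_e(\omega_{\iota(e)}).$$
Here $\phi_e$ is the label of edge $e$, and $\iota$ ranges over injective maps of the vertices into $\{1,\dots,p\}$ that send the terminals to $i$ and $j$. Let $M(\alpha)$ have zero diagonal and entries $N_\alpha(i,j)/\sqrt p$. Put $M(1)=I$ and extend linearly.

Let $\langle\alpha,\beta\rangle$ be the number of isomorphisms from $\alpha$ to $\beta$ that preserve labels and each terminal. Let $\mathcal H$ be the resulting Hilbert space spanned by networks. It has two descriptions.

*The classical description.* Let $Z_\beta$, for composite $\beta$, be centered jointly Gaussian variables with covariance $\langle\cdot,\cdot\rangle$, independent of $\omega$. Consider a network with composite parts $\beta_1,\dots,\beta_k$ and with label $\phi$ on the edge joining its terminals, taking $\phi=1$ if there is no such edge. Identify it with $\phi(\omega)$ times the Wick product of $Z_{\beta_1},\dots,Z_{\beta_k}$. By the Wiener chaos decomposition, $\mathcal H$ becomes the space of centered square integrable functions of $(\omega,Z)$.

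*The free description.* Series factorization identifies $\mathbb R1\oplus\mathcal H$ with the full Fock space over the span of the primes. For primes $\alpha,\beta_1,\dots,\beta_k$, define
$$\alpha\cdot(\beta_1\cdots\beta_k)=\alpha\beta_1\cdots\beta_k+\langle\alpha^*,\beta_1\rangle\,\beta_2\cdots\beta_k,\tag{10}$$
where juxtaposition is series composition and the empty word is 1. This is the Fock model of a semicircular system, and $\tau$ is the coefficient of 1. Self-adjoint elements of the span of the primes are jointly semicircular, and orthogonal families of them are free. A polynomial in such elements lies in the Fock space over their span.

**Lemma 2.**

(a) The variables $N_\alpha(1,2)$ converge jointly, in moments and in law, to their classical counterparts.

(b) For each $\alpha$ and $k$, $p^{-1}E\operatorname{tr}\{M(\alpha)M(\alpha)^T\}^k$ is bounded in $p$.

(c) For finite linear combinations $x,y$ of networks and 1, $|||M(x)M(y)-M(x\cdot y)|||\to0$.

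*Proof.* (a) Expand $E\prod_lN_{\alpha_l}(1,2)$. A term vanishes unless every index assigned to an inner vertex is used by at least two factors. By the normalization, only patterns in which each such index is used exactly twice survive. In these patterns, every edge at a shared inner vertex must occur in both factors with the same label.

By connectedness, a surviving pattern therefore pairs composite parts of different factors through isomorphisms. Edges joining the terminals involve only $\omega_{12}$. The result is the moment formula for Wick products (Janson, 1997, Chapter 3).

The method of moments gives convergence in law for $\omega_{12}$ and the composite networks. By moment convergence, every other $N_\alpha(1,2)$ differs from the corresponding polynomial in these variables by $o(1)$ in $L^2$.

(b) Color each index independently with a uniformly chosen vertex of $\alpha$, and keep only the maps $\iota$ that respect colors. The matrix $M(\alpha)$ is a constant multiple of the average of the colored matrices. By convexity it suffices to bound one of them.

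Fix a simple path between the terminals, with $e$ edges. In the trace expansion its $2k$ copies form a closed walk of length $2ke$. Because of the colors, each edge of the walk must be repeated within the walk, so the walk uses at most $ke+1$ indices. Each of the other $v(\alpha)-e+1$ vertices uses at most $k$ indices. The total is at most $k(v(\alpha)+1)+1$, and the normalization is $p^{-k(v(\alpha)+1)}$.

(c) First take $x=\alpha$ prime and $y=\beta=\beta_1\cdots\beta_k$. Let $o$ be the vertex at which they are joined, and put $v=v(\alpha)+v(\beta)+1$. For $i\ne j$, the quantity $\sqrt p\,\{M(\alpha)M(\beta)\}_{ij}$ is $p^{-v/2}$ times a sum over maps that are injective on $\alpha$ and on $\beta$ separately. Group these maps by the pairs of vertices that they identify, and let $d$ be the number of pairs. The case $d=0$ gives $N_{\alpha\beta}(i,j)$.

Let $d\ge1$, and expand the product on each doubled edge in the basis. A constant term deletes the edge and occurs only when the two labels agree. Suppose that a resulting graph has a set $\mathcal I$ of $z$ isolated summed vertices. By orthogonality its contribution has $L^2$ norm
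$$O\big(p^{-v/2}p^zp^{(v-d-z)/2}\big)=O\big(p^{(z-d)/2}\big).$$
Let $\mathcal O$ be the set of $d+1$ shared vertices, including $o$. It contains $\mathcal I$ and all original neighbors of $\mathcal I$. A term survives only if $|\mathcal O\setminus\mathcal I|\le1$. Then $\mathcal I$ is nonempty. Since $\alpha$ is connected and its left terminal is not summed, $\mathcal O\setminus\mathcal I$ consists of exactly one vertex $o'$.

A simple path from the left terminal of $\alpha$ to $o$ through a vertex of $\mathcal I$ enters $\mathcal I$ from $o'$ and cannot leave. Hence $o\in\mathcal I$, and every path between the terminals of $\alpha$ passes through $o'$. Since $\alpha$ is prime, $o'$ is its left terminal. All other vertices of $\alpha$ are joined to $o$ without passing through $o'$, so they lie in $\mathcal I$.

In $\beta$, the vertex $o'$ is inner and cuts off a copy of $\alpha^*$, which must be $\beta_1$. Each such isomorphism contributes $(1+o(1))N_{\beta_2\cdots\beta_k}(i,j)$.

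For a diagonal entry, the outer terminals coincide. With $d$ further identifications, the same count gives $O(p^{(z-d-1)/2})$. A term survives only if all shared summed vertices are isolated, which forces $\beta\cong\alpha^*$. So the diagonal entry tends to $\langle\alpha^*,\beta\rangle$ in $L^2$.

This proves (10) asymptotically. By (b) and interpolation, the error tends to zero in every finite normalized Schatten moment. The primes generate the algebra, so Hölder's inequality and induction finish the proof. $\square$

By Lemma 2, $|||M(x)|||\to\|x\|_2$ for finite combinations $x$. For $x\in\mathbb R1\oplus\mathcal H$, write $B\sim x$ if
$$\limsup_p|||B-M(x')|||\le\|x-x'\|_2$$
for all finite combinations $x'$. It is enough that the left side tend to zero along one sequence $x'\to x$. The element $x$ is unique, and it is self-adjoint when $B$ is symmetric.

**Lemma 3.** Let $B_1,\dots,B_k$ be symmetric with $B_l\sim x_l$.

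(a) For a noncommutative polynomial $P$ and bounded Lipschitz functions $\varphi_l$ applied to eigenvalues,
$$P(\varphi_1(B_1),\dots,\varphi_k(B_k))\sim P(\varphi_1(x_1),\dots,\varphi_k(x_k))$$
in the free description.

(b) Suppose that $x_l\in\mathcal H$, that $\varphi$ is Lipschitz, and that $y=\varphi(x_1,\dots,x_k)$ has mean zero in the classical description. Then $B\sim y$, where $B$ has zero diagonal and
$$B_{ij}=p^{-1/2}\varphi\big(\sqrt p\,(B_1)_{ij},\dots,\sqrt p\,(B_k)_{ij}\big).$$

*Proof.* Both operations are Lipschitz for $|||\cdot|||$, uniformly in $p$, and for $\|\cdot\|_2$. So it suffices to compare them at $B_l=M(x'_l)$, where the $x_l'$ are finite self-adjoint combinations close to $x_l$.

For (a), the expected spectral law of $M(x_l')$ converges in moments to the compactly supported law of $x_l'$. Approximate $\varphi_l$ uniformly on that support by a polynomial. The error is then asymptotically small in every normalized Schatten moment. Apply Hölder's inequality and Lemma 2(c).

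For (b), Lemma 2(a) gives $|||B-M(y')|||^2\to E\{\varphi(x'_1,\dots,x'_k)-y'\}^2$ for every finite combination $y'$ of networks. Let $x_l'\to x_l$ and $y'\to y$. $\square$

### Proof of Theorem 1(i)

We prove a version with side information. In it, the entry step uses the posterior mean of $\xi$ given both $T_{r_k}$ and $\sqrt t\,\xi+g'$, and $m_k=m(t+r_k)$. This function is Lipschitz because $\xi$ is bounded.

Let $\mathcal G\subset\mathcal H$ be the closed span of the composite networks and the single edge labelled $g$. Let $\mathcal F$ be its orthogonal complement. The two descriptions give two facts.

- Elements of $\mathcal G$ are jointly Gaussian and independent of $(\xi,g')$.
- Self-adjoint elements of $\mathcal F$ are jointly semicircular and free from $g$.

The single edge labelled $\xi$ is an element $a\in\mathcal F$, and $A=M(a)$.

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is a standard Wishart matrix independent of $A$. By rotation invariance, we may construct $W$ from the ordered eigenvalues of an independent Wishart matrix and the ordered eigenvectors of a GOE matrix $G$ with off-diagonal entries $g_{ij}/\sqrt p$. Let $\psi$ be the increasing map from the semicircle law to the Marchenko–Pastur law. For bounded Lipschitz $\psi'$, convergence of the two quantile functions gives $|||W-\psi'(G)|||\to\|\psi(g)-\psi'(g)\|_2$. Hence $W\sim w:=\psi(g)$ and $S\sim s$ by Lemma 3(a).

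We show by induction that
$$T^k\sim a+Z_k/\sqrt{r_k},\qquad Z_k\in\mathcal G,\quad\|Z_k\|_2=1.\tag{11}$$
For $k=0$ the noise is $\sigma^{1/2}(w-1)\sigma^{1/2}/\rho$. It lies in the Fock space over $a,g$ and is orthogonal to $1$ and $a$, so it belongs to $\mathcal G$. By freeness its squared norm is $1/(\rho^2\delta)$.

*Entry step.* Drop the index $k$ and put $T=a+Z/\sqrt r$. By Lemma 3(b), $\hat A\sim\hat\xi$, the scalar posterior mean. Gaussian integration by parts gives $E\hat\xi Z=\sqrt r\,m$. Elements of $\mathcal G$ orthogonal to $Z$ are independent of $\hat\xi$. Therefore
$$q:=(\hat\xi-rmT)/(1-rm)\in\mathcal F.$$
We have $E\hat\xi\xi=E\hat\xi^2=1-m$, $E\hat\xi T=E\xi T=1$ and $ET^2=1+1/r$. These give
$$\langle q,a\rangle=\|q\|_2^2=\frac{1-rm-m}{1-rm}=\frac u{1+u}.$$
So $(a,q,w)$ has the joint law used in (5). Clipping at $\pm2$ leaves $q$ unchanged, and $Q\sim q$.

*Matrix step.* Put $e=a-q$, $v=\|e\|_2^2=1/(1+u)$ and $\hat e=P_{D,u}(s,q)-q$. Then $\hat e$ is the projection of $e$ onto a space containing $1$ and $q$. Hence $\hat e$ is orthogonal to $1$ and $q$, and
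$$\langle\hat e,e\rangle=\|\hat e\|_2^2=\beta v,\qquad\beta:=1-V_D/v=r_{k+1}V_D.$$
The proof of Lemma 1(a) shows that $0<V_D<v$. The element $\hat e/\beta-e$ lies in the Fock space over $a,q,g$ and is orthogonal to $1,a,q$. It therefore belongs to $\mathcal G$. Its squared norm is $v/\beta-v=1/r_{k+1}$. Lemma 3(a) now gives (11) for $k+1$.

All our constructions are exchangeable in the indices. So (11) implies that $\sqrt p\,T^K_{12}$ is approximated in $L^2$ by $\xi_{12}+N_x(1,2)$, for finite combinations $x\in\mathcal G$. Lemma 2(a) gives the convergence in law. Also $|||\hat A^K-A|||^2\to m_K$. The final clipping is nonexpansive and moves $\Sigma$ by $o(1)$, which gives the risk bound. $\square$

### Derivatives of the information

Let $\Sigma=I+\varrho c(A)$ with $0\le\varrho\le\rho$, and put $\Lambda=c(A)\Sigma^{-1}$. Define $F_p(t,\varrho)=2p^{-2}I(A;X,Y)$. Then
$$\partial_tF_p=\tfrac12\min_{\hat A}|||A-\hat A|||^2,\qquad
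\partial_\varrho F_p=\frac{\varrho n}{p}\min_{\hat\Lambda}\frac1pE\operatorname{tr}\{(\Lambda-\hat\Lambda)S(\Lambda-\hat\Lambda)\},\tag{12}$$
where the minima are over symmetric matrix functions of $(X,Y)$.

The first identity is (F1). For the second, the columns of $X/\sqrt\varrho$ have covariance $xI+c(A)$ with $x=1/\varrho$. Increasing $x$ adds independent Gaussian noise. By de Bruijn's identity, the derivative of entropy in $x$ is half the Fisher information. The score given $A$ is $-\sqrt\varrho\,\Sigma^{-1}X$, and the score given only $Y$ is its posterior mean. Since $\Sigma^{-1}=I-\varrho\Lambda$,
$$\frac{dI}{dx}=-\frac{\varrho^3}2E\|\{\Lambda-E(\Lambda\mid X,Y)\}X\|_F^2.$$
Changing variables gives (12). Both derivatives are minimal errors, so any estimator bounds them from above.

### The Gaussian prior

Consider the auxiliary model in which $A$ and $G'$ are GOE matrices and $Y=\sqrt u\,A+G'$. Put $Q=\sqrt u\,Y/(1+u)$, so that $(S,Q)$ is sufficient. By (F3), $(A,Q,S)$ converges in moments to $(a,q,s)$. Denote the normalized information by $J_p(u,\varrho)$. The identities (12) hold here as well. Call the two minima $V_p$ and $\tilde V_p$, and define
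$$\tilde V(u,\varrho)=\inf_P\tau\big[\{a\sigma^{-1}-P(s,q)\}\,s\,\{a\sigma^{-1}-P(s,q)\}\big].$$

**Lemma 4.** Under (C), $V_p\to V$ and $\tilde V_p\to\tilde V$ locally uniformly on $[0,\infty)\times[0,\rho]$, and both limits are continuous. Moreover $J_p\to J$, where $J(u,\varrho)$ is given by the formula in Theorem 2(ii), and
$$\partial_uJ=V/2,\qquad\partial_\varrho J=\varrho\delta\tilde V.\tag{13}$$

*Proof.* The posterior density is proportional to $\exp\{-p\,\mathcal V(A)/2\}$, where
$$\mathcal V(A)=\tfrac{1+u}2\|A-Q\|_F^2+\tfrac np\{\log\det\Sigma+\operatorname{tr}S\Sigma^{-1}\}.$$
For small $\epsilon'>0$, its gradient on the ball $\mathcal B=\{\|A\|\le2+\epsilon'\}$ is
$$\Psi(A)=(1+u)(A-Q)+\varrho\tfrac np(\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}).$$
Let $w_0=\{(1-\delta^{-1/2})_+^2-\epsilon'\}_+$ and $\mathcal K=\{A\in\mathcal B:S\succeq w_0\Sigma\}$. This set is convex. By (F3), it contains the true $A$ except with exponentially small probability.

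*Monotonicity.* Take $A\in\mathcal K$ and $A'\in\mathcal B$. The corresponding matrices $\Sigma,\Sigma'$ have spectra in $[\ell,L]$, where $\ell=1-\varrho(2+\epsilon')$ and $L=2-\ell$. Put $H=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. The likelihood contributes
$$\tfrac np\operatorname{tr}\big[W(H-I)^2H^{-1}(I+H^{-1})-(H-I)^2H^{-1}\big]$$
to $\langle\Psi(A')-\Psi(A),A'-A\rangle$. We have $W\succeq w_0I$ and $I+H^{-1}\succeq(2/L)I$. With $\Delta=\Sigma'-\Sigma$, we also have
$$\operatorname{tr}(H-I)^2H^{-1}=\operatorname{tr}\Sigma^{-1}\Delta\Sigma'^{-1}\Delta\le\|\Delta\|_F^2/\ell^2.$$
Therefore
$$\langle\Psi(A')-\Psi(A),A'-A\rangle\ge\mu\|A'-A\|_F^2\tag{14}$$
for any fixed $0<\mu<1+u-\eta$, once $\epsilon'$ is small and $p$ is large.

*A local approximation to the posterior.* Given the data, run the stationary diffusion
$$dA_x=-\nabla\mathcal V(A_x)\,dx+\sqrt2\,dG_x,$$
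where $G_x$ is an independent GOE Brownian motion. At every time, $(A_x,S,Q)$ has the law of $(A,S,Q)$. With the same increments and a step $h>0$, define $B_0=0$ and
$$B_{k+1}=\big[B_k-h\Psi(B_k)+\sqrt2\,(G_{(k+1)h}-G_{kh})\big]_{-2-\epsilon'}^{2+\epsilon'}.$$
When $\|S\|\le C$, the map $\Psi$ is Lipschitz on $\mathcal B$ with a constant independent of $p$. Globally,
$$\|\nabla\mathcal V(A)-(1+u)(A-Q)\|_F\le C\sqrt p\,(1+\|S\|).$$
So events of vanishing probability are negligible, and $|||A_x-A_{kh}|||\le C\sqrt h$ for $kh\le x\le(k+1)h$. Freezing the drift over one step costs at most $Ch^{3/2}+o(1)$.

Clipping is the Frobenius projection onto $\mathcal B$. Thus (14) shows that $d_k=\limsup_p|||A_{kh}-B_k|||$ satisfies
$$d_{k+1}\le(1-h\mu/2)\,d_k+Ch^{3/2}$$
for small $h$. Choosing $h$ small and then $k$ large makes $d_k$ as small as we wish.

For Lipschitz $\varphi$, it follows that $E\{\varphi(A)\mid S,Q\}$ is close to $E\{\varphi(B_k)\mid S,Q\}$. The matrix $\varphi(B_k)$ is built from $S$, $Q$ and $k$ independent GOE matrices by sums, products and continuous spectral functions. By (F3) and the Weierstrass theorem, it is close to a fixed polynomial in them.

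Integrate out the GOE matrices by Wick's formula. Each contraction gives a factor $1/p$ and at most one new trace. The result is a combination of words in $S,Q$ whose coefficients are polynomials in $1/p$ and in normalized traces. These coefficients converge to constants. Hence $E\{\varphi(A)\mid S,Q\}$ can be approximated arbitrarily well by a fixed polynomial in $S,Q$.

*Conclusion.* Take $\varphi(x)=x$ and $\varphi=c/(1+\varrho c)$. This gives $\liminf V_p\ge V$ and $\liminf\tilde V_p\ge\tilde V$. The reverse inequalities hold because polynomials are estimators. The argument is unchanged along any convergent sequence $(u_p,\varrho_p)$, so the convergence is locally uniform and the limits are continuous.

Since $J_p(0,0)=0$, (12) gives a limit $J$ satisfying (13). Finally, let $A'$ be an independent copy of $A$ given $Y$. Convexity of relative entropy gives
$$I(A;X\mid Y)\le Cn\,E\|A-A'\|_F^2=O\{p^2/(1+u)\}.$$
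So $J-\frac12\log(1+u)\to0$ as $u\to\infty$, which yields the stated formula for $J$. $\square$

### Proof of Lemma 1

(a) Write $T=(s-1)/\rho=a+\nu$. The noise $\nu$ is orthogonal to $a$ and $q$, and $\|\nu\|_2^2=1/r_-$. Linear regression gives $V\le V_1\le1/(1+u+r_-)$.

By freeness, $\tau(a^3)=\tau(a^2\nu)=0$, $\tau(a\nu^2)=1/(\rho\delta)$ and $\tau(\nu^3)=1/(\rho^3\delta^2)$. Hence
$$\tau\Big\{\Big(a-\frac{r_-}{1+r_-}T\Big)T^2\Big\}=-\frac{2\rho}{1+r_-}\ne0.$$
So a quadratic strictly improves on the linear rule at $u=0$, and $R(0,\rho)>r_-$.

For the upper bound, use the Gaussian prior. Regard $x=\sqrt{p/2}\,A$ as a vector of dimension $d=p(p+1)/2$. Let $e^{-U}$, $\bar x$ and $\mathcal C$ be its posterior density, mean and covariance. Put $v_p=E\operatorname{tr}\mathcal C/d=pV_p/(p+1)$. Integration by parts gives $E\{(x-\bar x)\nabla U^T\mid S,Q\}=I$. By (F3),
$$E\|\nabla U\|^2/d\to\|(1+u)(a-q)+\rho\delta\,\sigma^{-1/2}(1-w)\sigma^{-1/2}\|_2^2=1+u+r_+.$$
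Therefore $\zeta=\nabla U-(x-\bar x)/v_p$ satisfies
$$0\le E\|\zeta\|^2/d=1+u+r_+-1/v_p+o(1).\tag{15}$$
Since $\limsup v_p\le V$ even without (C), we get $R\le r_+$.

For (6), put $v=1/(1+u)$, $\sigma_q=1+\rho q$, $\kappa_q=\tau(\sigma_q^{-1})$ and $y=\sigma_q^{-1}(s-\sigma_q)\sigma_q^{-1}$. This element is a limit of polynomials in $s,q$. By freeness,
$$\tau\{(a-q)y\}=\rho v\kappa_q^2,\qquad\tau(y^2)=\rho^2v\,\tau(\sigma_q^{-2})^2+\kappa_q^2/\delta.$$
Regressing $a-q$ on $y$ gives
$$R\ge\frac{v-V}{v^2}\ge\frac{r_-\kappa_q^4}{\kappa_q^2+r_-v(1-2\rho)^{-4}}\ge r_-\kappa_q^2-\frac{r_-^2v}{(1-2\rho)^4}.$$
Here $\kappa_q$ is $\kappa$ with $\rho^2$ replaced by $\rho^2(1-v)$. So $\kappa^2-\kappa_q^2\le C(\rho_0)v$, and (6) follows.

(b) Continuity follows from Lemma 4. Decreasing $\varrho$ amounts to adding noise to the data and rescaling, so $R$ is nondecreasing in $\varrho$. Let $R_p=1/v_p-1-u$. By (F1),
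$$R_p'(u)=E\|I-\mathcal C/v_p\|_F^2/d\ge0,$$
which gives monotonicity in $u$. Also $I-\mathcal C/v_p=E\{(x-\bar x)\zeta^T\mid S,Q\}$. Applying the Cauchy–Schwarz inequality to each column gives
$$R_p'(u)\le E\big(\|\mathcal C\|\,\|\zeta\|^2\big)/d.$$

By (14) and (F2), the posterior restricted to $\mathcal K$ has covariance at most $I/\mu$. Let $x_{\mathcal K}$ be its mean, or zero if $\mathcal K$ has no posterior mass. Then
$$\|\mathcal C\|\le\mu^{-1}+E\{\|x-x_{\mathcal K}\|^2\,1(A\notin\mathcal K)\mid S,Q\}.$$
The last term has exponentially small moments. Now use (15), integrate in $u$, and let $p\to\infty$ and then $\epsilon'\to0$. This proves (7). $\square$

### Proof of Theorem 1(ii)

We again include side information. Let $U_t(r)=1/m(t+r)-1-r$. By (9), it is at least $t$ and is nondecreasing in $r$ and $t$. Solutions of (8) are the fixed points of $r\mapsto R(U_t(r),\varrho)$, with $u=U_t(r)$.

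By Lemma 1, this map is continuous and nondecreasing, with values in $[r_-,r_+]$. Its iterates from $r_-$ increase to its smallest fixed point. Both coordinates of the smallest solution are nondecreasing in $t$ and $\varrho$.

If $u_D\to u$, then $V_D(u_D)\to V(u)$. Indeed, $V_D\ge V$, the function $V$ is continuous, and the error of each fixed polynomial is continuous in $u$. So for each $k$ the parameters of the algorithm converge, as $D\to\infty$, to the iterates just described. $\square$

### Proof of Theorem 2

*Step 1: a potential.* By (U) and compactness, the solution $(u,r)$ of (8) is continuous along $\Gamma$. It is also monotone along $\Gamma$. Evaluate
$$\Phi=i(t+r)+J(u,\varrho)-\tfrac12\log(1+u+r)$$
at this solution. By Lemma 4, the right side is a $C^1$ function of $(u,r,t,\varrho)$. By (8), its partial derivatives in $u$ and $r$ vanish at the solution. The chain rule for continuous paths of bounded variation gives
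$$d\Phi=\tfrac12m(t+r)\,dt+\varrho\delta\,\tilde V(u,\varrho)\,d\varrho\quad\text{along }\Gamma,\qquad\Phi(0,0)=0.\tag{16}$$

*Step 2: the algorithm bounds both derivatives.* Fix a point of $\Gamma$ with $\varrho>0$, and run the algorithm with side information. In (12), take $\hat A=\hat A^K$ and $\hat\Lambda=P(S,Q^K)$. The proof of Theorem 1 gives the limits of both errors. Let $D\to\infty$, then $K\to\infty$, and then optimize over $P$. We obtain
$$\limsup_p\partial_tF_p\le\tfrac12m(t+r),\qquad\limsup_p\partial_\varrho F_p\le\varrho\delta\,\tilde V(u,\varrho).$$
These derivatives are bounded uniformly in $p$. Put $\Delta_p=\Phi-F_p$. By (16) and Fatou's lemma, whenever $\gamma$ precedes $\gamma'$ on $\Gamma$,
$$\liminf_p\{\Delta_p(\gamma')-\Delta_p(\gamma)\}\ge0.\tag{17}$$

*Step 3: the gap vanishes at both ends.* We have $\Delta_p(0,0)=0$. Discarding $X$ gives $\liminf_pF_p(t,\rho)\ge i(t)$. Since $r\le r_+$ and $u\ge t$,
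$$\limsup_p\Delta_p(t,\rho)\le\frac{r_+}{2(1+t)}+J(u,\rho)-\tfrac12\log(1+u)\to0\quad\text{as }t\to\infty.$$
Together with (17), this forces $\Delta_p\to0$ at every point of $\Gamma$. The point $(0,\rho)$ gives (ii).

*Step 4: the risk.* By (F1), $F_p$ is concave in $t$. So for $h>0$,
$$\liminf_p\partial_tF_p(t,\rho)\ge\{\Phi(t+h,\rho)-\Phi(t,\rho)\}/h.$$
Let $h\downarrow0$ and combine with Step 2. Writing $r(t)$ for the solution at $(t,\rho)$, we get
$$|||A-E(A\mid X,Y)|||^2\to m(t+r(t))\quad\text{for every }t\ge0.\tag{18}$$
The case $t=0$ gives the limit in (i), and Theorem 1 shows that Algorithm 1 attains it.

To remove the dependence on $\pi$ and $\rho$, list all variants of Algorithm 1 with rational coefficients, bounded piecewise linear entry functions with rational nodes, and rational final clipping levels in $(0,2]$. This list is countable. When $\|S\|\le C$, each step is Lipschitz uniformly in $p$. Each $f_r$ is bounded, continuous and monotone, so it is a uniform limit of such entry functions. Hence every instance of Algorithm 1 is approximated arbitrarily well by a member of the list.

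Compute the first $\lceil\log p\rceil$ members $\hat\Sigma_j$ from $n-1$ observations. With the remaining observation $x$, choose the one that minimizes $\|\hat\Sigma_j\|_F^2-2x^T\hat\Sigma_jx$. Each $p^{-1}(x^T\hat\Sigma_jx-\operatorname{tr}\hat\Sigma_j\Sigma)$ has mean zero and variance $O(1/p)$. So the selection adds $O(\sqrt{\log p/p})$ to the best risk among them. This completes (i).

*Step 5: posterior marginals.* Fix $t>0$ and put $y=\sqrt t\,\xi_{12}+g'_{12}$. Let $\mu_p$ be the law of $\xi_{12}$ given $X$ and all of $Y$ except the pair $(1,2)$. For a law $\mu$ on $[-b,b]$, define
$$\mathcal M(\mu,y)=\frac{\int x\,e^{\sqrt t\,xy-tx^2/2}\,\mu(dx)}{\int e^{\sqrt t\,xy-tx^2/2}\,\mu(dx)}.$$
Then $E(\xi_{12}\mid X,Y)=\mathcal M(\mu_p,y)$. Let $\pi_T$ be the law of $\xi$ given $T_{r(t)}=T$.

The algorithm attains the limit (18). By Pythagoras' theorem, its estimate of $\xi_{12}$ approaches the posterior mean in $L^2$. Moreover, $\sqrt p\,T^K_{12}$ is approximated by $\xi_{12}+N_x(1,2)$ with $x\in\mathcal G$, and these variables do not involve $g'_{12}$. A diagonal argument gives variables $\tilde T_p$, not involving $g'_{12}$, such that $(\xi_{12},\tilde T_p)$ converges in law to $(\xi,T_{r(t)})$ and
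$$\mathcal M(\mu_p,y)-\mathcal M(\pi_{\tilde T_p},y)\to0\quad\text{in probability}.$$

Take a subsequential limit $(\xi,T,\mu,g')$ of $(\xi_{12},\tilde T_p,\mu_p,g'_{12})$. Then $g'$ is independent of $(\xi,T,\mu)$, and $\mathcal M(\mu,y)=\mathcal M(\pi_T,y)$ at $y=\sqrt t\,\xi+g'$. Since $g'$ has full support, this equality holds for all $y$, almost surely.

The function $\mathcal M(\mu,\cdot)$ is proportional to the logarithmic derivative of the Laplace transform of $e^{-tx^2/2}\mu(dx)$, so it determines $\mu$. Hence $\mu=\pi_T$. For continuous $\phi$, it follows that
$$\liminf_pE\operatorname{Var}\{\phi(\xi_{12})\mid X\}\ge\lim_pE\operatorname{Var}_{\mu_p}(\phi)=E\operatorname{Var}\{\phi(\xi)\mid T_{r(t)}\}.$$
Let $t\downarrow0$. By Theorem 1, $\phi_{r_K}(\sqrt p\,T^K_{12})$ attains the resulting bound, and Pythagoras' theorem gives (iii). Approximation in $L^2(\pi)$ extends it to bounded measurable $\phi$.

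*Step 6: selection.* By (iii), $\psi_{ij}=P(\xi_{ij}\ne0\mid X)$ converges in law to $\psi=P(\xi\ne0\mid T_{r_*})$. The limit has a continuous law, because the likelihood ratio is strictly convex in $T_{r_*}$. The Neyman–Pearson test rejects when $\psi>\vartheta$, for some $\vartheta\in(0,1)$. For any rule,
$$(1-\vartheta)P(ij\text{ selected},\ \xi_{ij}\ne0)-\vartheta P(ij\text{ selected},\ \xi_{ij}=0)\le E(\psi_{ij}-\vartheta)_+\to E(\psi-\vartheta)_+.$$
The scalar test attains the limit on the right. Averaging over pairs proves the upper bound in (iv), and Theorem 1 gives attainment. $\square$

### Proof of Theorem 3

Condition (C) holds in all three cases. In (ii) and (iii) we may assume that $\eta\le1/2$.

Suppose that (8) has two solutions $(u_1,r_1)$ and $(u_2,r_2)$ at some $(t,\varrho)\in\Gamma$. Since $r_l=R(u_l)$, we may take $u_1<u_2$. In the next three displays, $R$, $r_\pm$ and $\eta$ are evaluated at $\varrho$. Since $R$ is nondecreasing and at most $r_+$, (9) gives
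$$\int_{u_1}^{u_2}\frac{du}{1+u+r_+}\le\log\frac{V(u_1)}{V(u_2)}=\log\frac{m(t+r_1)}{m(t+r_2)}\le b^2(r_2-r_1).$$
By (7),
$$r_2-r_1\le\{r_+-R(u_1)\}\frac{1+r_+}{1-\eta}\int_{u_1}^{u_2}\frac{du}{1+u+r_+}.$$
Therefore
$$1-\eta\le b^2\{r_+-R(u_1)\}(1+r_+).\tag{19}$$

(i) The quantities $r_+-r_-$, $r_+$ and $\eta$ are nondecreasing in $\varrho$, so (19) contradicts the assumption. If $\delta\le1$ and $\rho\le1/4$, then $\eta\le1/4$, $r_+<0.072$ and $r_+-r_-<0.0094$. For $b\le8$ the product in (i) is below $0.65$, so the assumption holds. It also holds as $\delta\to0$.

(ii) and (iii). For finitely supported $\pi$, rounding to the nearest support point gives $m(r)\le Ce^{-c_0r}$. Every solution of (8) then has
$$1+u\ge C^{-1}e^{c_0\varrho^2\delta}-4\varrho^2\delta.$$
By (6), the right side of (19) is below $1/2$ when $\varrho^2\delta\ge\bar r$. Here $\bar r$ depends only on $\pi$ and an upper bound $\rho_0<1/2$ for $\rho$.

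If $\varrho^2\delta<\bar r$, use $\kappa^2-1\le12\varrho^2$. The right side of (19) is then at most
$$12b^2\,\bar r(1+4\bar r)\min(\rho^2,\bar r/\delta).$$
This is below $1/2$ when $\rho$ is small or $\delta$ is large, so (19) is impossible. The same lower bound on $u_*$ and (6) give $r_+-r_*\to0$ as $\delta\to\infty$. $\square$

### Proof of Corollary 1

(a) By Theorem 1 with $K=0$ and Fatou's lemma, the limiting risk is at least $\rho^2m(r_-)$. Lemma 1 gives $r_*\ge R(0,\rho)>r_-$, and $m$ is strictly decreasing.

(b) By Lemma 3(a), the risk tends to $\|\sigma-\varphi(s)\|_2^2\ge\rho^2V(0)$. The function $f_{r_*}$ is bounded, so it differs from the best linear rule. Hence $m(r_*)<1/(1+r_*)$, which gives $u_*>0$ and $V(u_*)<V(0)$.

(c) Let $\bar\Sigma$ be the posterior mean clipped to $[1-2\rho,1+2\rho]$. It attains the Bayes limit. If $\hat\Sigma^+$ also attained it along a subsequence, then $|||\hat\Sigma^+-\bar\Sigma|||\to0$ there.

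Let $\mathcal L$ be the expected objective in (1), divided by $p$. It is Lipschitz on $|||\cdot|||$-bounded sets, uniformly in $p$. The unconstrained minimizer is the soft-thresholding estimator $\tilde\Sigma$. By (a) and strong convexity, $\mathcal L(\tilde\Sigma)\le\mathcal L(\bar\Sigma)-2d_0$ for some $d_0>0$ and all large $p$.

Since $\pi$ is symmetric, Lemma 3(b) gives $\tilde\Sigma\sim1+x$ for some $x\in\mathcal H$. By Lemma 3(a), clipping at a large fixed level changes $\tilde\Sigma$ arbitrarily little. We obtain a matrix $\tilde\Sigma'$ of bounded norm with $\mathcal L(\tilde\Sigma')\le\mathcal L(\bar\Sigma)-d_0$.

For a small fixed $h>0$, the matrix $(1-h)\bar\Sigma+h\tilde\Sigma'$ is feasible in (1), because $\epsilon<1-2\rho$. By convexity its expected objective is at most $\mathcal L(\hat\Sigma^+)-hd_0+o(1)$. This contradicts the definition of $\hat\Sigma^+$. $\square$
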